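# FED-COZO: Near-Minimax Regret for Every Honest Coalition in Federated Multi-Objective Online Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients that observe only function values gain from pooling their queries. In a multi-objective system, however, they may disagree about what to optimize, and the server does not know which of them belong together. We show that this ignorance costs only logarithmic factors in regret. We consider $M$ clients with private preferences, oblivious convex Lipschitz losses on a $d$-dimensional ball, two-point feedback, and $T=KR$ rounds with $R$ synchronizations. Any number of clients may send false messages, provided they cannot see the honest clients' randomness in the current communication block. Our method, FED-COZO, gives every set of $s$ honest clients, simultaneously, average local-play regret
$$\widetilde{\mathcal O}\Big(\sqrt{\big(1+d/s+\min\{K,d,d^2/R\}\big)/T}\Big)$$
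against its own best model. Capped at the trivial bound, this rate is optimal up to logarithms even if the set is known and has the server to itself. When $s$ honest clients share $P$ objectives and have different fixed preferences, each competes with its own Pareto-optimal point, and the statistical term of their average regret is $\min\{\sqrt{d/T},(d/(sT))^{2/(P+3)}\}$. This is also optimal up to logarithms for fixed $P$ and $\log^2(MT)\lesssim d\le T$. The results are information-theoretic: the server maintains exponentially many weights.

## 1 Introduction

In federated online learning, clients make sequential decisions and communicate only occasionally. With gradient feedback, collaboration does not improve the worst-case regret of those decisions. With two-point feedback it can, because a lone client pays $\sqrt{d/T}$ and pooling reduces the factor $d$ (Patel et al., 2023).

Fed-MOZOO (Anonymous, 2026) brings multiple objectives into this setting and asks how clients can track Pareto optimality together. It proves local-play regret $\mathcal O(\sqrt{d/T})$, as well as a bound for the averaged model, and leaves a collaboration gain open. It also prescribes one preference sequence and one comparator for all clients.

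That prescription removes the conflict between clients. A client that values latency and a client that values accuracy need different models, and pooling their updates can harm both. Each should collaborate with the clients that resemble it. Resemblance depends on future losses, and some clients may misreport. A client could hedge over all candidate groups of size $s$, but the standard bound for doing so is $\sqrt{s\log M/T}$, which grows with the group. We therefore ask: *can every group of clients obtain the collaboration gain it would have in a federation of its own, without anyone knowing who its members are?*

We answer yes, up to logarithmic factors. The server in **FED-COZO** does not average models. It replaces each noisy report by a *synthetic loss* and runs a separate noise-free learner for each client. The synthetic losses are chosen so that the description length of a group and its comparator is paid once by the whole group.

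Our contributions, for oblivious convex Lipschitz losses and unrestricted computation, are the following.

- We give a reduction from noisy reports to noise-free learning. It covers any finite family of personalized comparators and any number of faulty clients that do not see current honest randomness (Lemma 2, Theorem 1).
- We obtain the minimax rate in $d,s,K,R$, up to logarithms, for all honest coalitions at once (Theorems 2 and 3). For $s\le d$, $ds$ synchronizations give the fully synchronized rate however long the horizon is.
- For clients with common objectives and private fixed preferences, we bound the average regret against their own Pareto-optimal points. The bound is tight up to logarithms for fixed $P$ and $\log^2(MT)\lesssim d\le T$ (Corollary 1, Theorem 4).

## 2 Related Work

### 2.1 Conflicting objectives and unreliable clients

Yang et al. (2023) and Jiang et al. (2023) study federated and online multi-objective learning with gradients. Awerbuch & Kleinberg (2008) protect honest coalitions with consistent losses in finite-armed bandits. Charikar et al. (2017) learn from a fixed distribution when most data are untrusted. Our coalitions may have unrelated adversarial losses.

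Our weight update descends from specialist algorithms (Freund et al., 1997), their use for subsets of tasks (Koolen et al., 2012), and the weighting by learning rates of Koolen & van Erven (2015). We use it to fit losses for another learner. Corollary 1 uses polytope approximation (Bronshtein & Ivanov, 1975), which also governs sandwich methods for Pareto fronts (Lammel & Küfer, 2023).

### 2.2 Zeroth-order online optimization

The single-client two-point rate is $\Theta(\sqrt{d/T})$ (Duchi et al., 2015; Shamir, 2017). For the single coalition of all $M$ clients, all honest, Patel et al. (2023) prove $\mathcal O(\sqrt{(1+d/M)/T}+\mathbf 1_{K>1}d^{1/4}/\sqrt R)$, allowing adaptive adversaries. This is optimal for $K=1$. We know of no published matching bounds for general $K$.

One of our local learners combines Gaussian smoothing, online Newton steps, and restarts paid for by negative regret. These ideas come from bandit convex optimization (Bubeck et al., 2017; Lattimore & György, 2023; Fokkema et al., 2024; Bakhtiari et al., 2026). Here they control client drift. Our communication lower bound adapts the wall function of Bubeck et al. (2019).

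## 3 Problem Setting

There are $M$ clients, $P$ objectives, and $R$ blocks of $K$ rounds, with $T=KR$. The domain $\mathcal X\subset\mathbb R^d$ is the centered Euclidean ball of radius $B$. In round $t$, client $m$ learns a private preference $\lambda_t^m$ in the simplex $\Delta_P$. It chooses a decision $x_t^m$ and two query points, all in $\mathcal X$, and then observes the vector loss $\mathbf F_t^m$ at the query points. Its scalarized loss is $\phi_t^m=\langle\lambda_t^m,\mathbf F_t^m\rangle$. After each block, clients exchange messages of unrestricted size with a reliable server.

**Assumption 1** (Oblivious convex losses). *Every component of $\mathbf F_t^m$ is convex and $G$-Lipschitz on $\mathcal X$. Losses and preferences are independent of the algorithm's randomness.*

**Assumption 2** (Faulty clients). *An unknown fixed set of clients is honest and follows the protocol. The others may collude and send arbitrary messages, knowing all losses, all preferences and the entire history of earlier blocks. Given this information, their messages are jointly independent of the honest clients' randomness in the current block.*

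**Definition 1** (Coalition regret). *For fixed losses and preferences and a nonempty set $S$ of honest clients,*
$$\overline{\mathrm{Reg}}(S)=\max_{x\in\mathcal X}\frac1{|S|T}\,\mathbb E\sum_{t=1}^T\sum_{m\in S}\big(\phi_t^m(x_t^m)-\phi_t^m(x)\big).$$

With $S=[M]$ and common preferences, this is the local-play regret of Fed-MOZOO.

**Definition 2** (Pareto regret). *Suppose the clients in $S$ have fixed preferences $\lambda^m$, and their possibly random losses satisfy $\mathbb E\frac1T\sum_t\mathbf F_t^m=\bar{\mathbf F}$ for all $m\in S$. Then*
$$\overline{\mathrm{Par}}(S)=\frac1{|S|}\sum_{m\in S}\Big(\frac1T\mathbb E\sum_t\phi_t^m(x_t^m)-\min_{x\in\mathcal X}\langle\lambda^m,\bar{\mathbf F}(x)\rangle\Big).$$

Throughout, let
$$\Gamma=1+\min\{K,d,d^2/R\},\qquad L=C_0\log(2dMT).$$
The letters $C,c$ denote universal constants independent of $C_0$, which is a large universal constant chosen last. A quantity is *polynomial* if its magnitude is at most $(2dMTL)^C$, and *negligible* if it is at most $(2dMTL)^Ce^{-L/C}$. By Cauchy–Schwarz, a variable with polynomial second moment contributes negligibly on an event of negligible probability. We use this without further comment.

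For a random vector, write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. If $p\ge2$ and $\mathbb E[Y\mid X]=0$, then
$$\|X+Y\|_{L^p}^2\le\|X\|_{L^p}^2+(p-1)\|Y\|_{L^p}^2.\tag{3.1}$$
Rio (2009) proves the scalar case. Pairing with an independent Gaussian vector gives the vector case. When $p=L$, Markov's inequality shows that $\|X\|>e\|X\|_{L^p}$ has negligible probability.

## 4 FED-COZO

### 4.1 Two-point sign estimator

Rescale so that $B=1$ and $G=1/7$, and let $\Pi$ be projection onto $\mathcal X$. Extend each scalarized loss $\phi$ to $\mathbb R^d$ by
$$f(x)=\phi(\Pi x)+3G\big(2(r-1)-\log r\big),\qquad r=\max\{1,\|x\|\}.$$
One query evaluates $f$. Also $f\ge\phi\circ\Pi$, with equality on $\mathcal X$.

To *probe* at a point $p$, a client plays $\Pi p$, draws $u\sim N(0,I)$, and computes
$$D=\frac{f(p+\delta u)-f(p-\delta u)}{2\delta},\qquad\delta=e^{-L}.$$
Let $\sigma=\sqrt{2L}$, and let clip denote projection onto $[-1,1]$. The client draws a sign $\varsigma$ with mean $\mathrm{clip}(D/\sigma)$ and returns $\hat n=\sigma\varsigma u$.

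**Lemma 1** (Estimator). *The function $f$ is convex and $1$-Lipschitz. Suppose each probe point is conditionally Gaussian with polynomially bounded inverse covariance. After modifying the run on an event of negligible probability, the following hold given the past and $p$:*
$$\mathbb E\hat n=\nabla f(p),\qquad\|\hat n-\sigma\varsigma u\|\le1,\qquad\|\hat n-\sigma Z\|\le2\sigma|N|+1,$$
*for some $Z\sim N(0,I)$ and $N\sim N(0,1)$.*

Appendix A gives the proof. We analyze the modified run, whose expected regret differs negligibly.

### 4.2 Synthetic losses at the server

A *comparator* $j$ consists of a nonempty set $S_j\subseteq[M]$ and a target $z_j^m\in\mathcal X$ for each $m\in S_j$. The server is given finitely many comparators with prior weights $\pi_j>0$, where $\sum_j\pi_j\le1$. It initializes $w_j=\pi_j$ and sets
$$D_j=1+\log(1/\pi_j),\qquad\eta_j=L^{-2}\min\Big\{1,\sqrt{D_j/(|S_j|T)}\Big\}.$$

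Each client has a state, which determines a compact class $\mathcal C$ of functions on $\mathcal X$. A function $\rho\in\mathcal C$ represents a possible bound $\rho(x)$ on the block's regret against $x$. After the block, the client reports a function $\hat\rho$.

The server processes the reports one at a time. For client $m$, it finds a pair $(\rho',a')\in\mathcal C\times\mathbb R$ with the smallest $a'$ such that the weights
$$w_j'=w_j\exp\Big(\eta_j\big(\hat\rho(z_j^m)-\rho'(z_j^m)-a'\big)-\eta_j^2L^4K\Big)\tag{4.1}$$
satisfy
$$\sum_{j:\,m\in S_j}w_j'\le\Big(1+\frac1{MR}\Big)\sum_{j:\,m\in S_j}w_j.\tag{4.2}$$
A minimizer exists by compactness. If no $S_j$ contains $m$, any $\rho'$ is used.

**Algorithm 1** FED-COZO

For each block $r=1,\dots,R$:

1. The server sends each client its state.
2. Each client plays $K$ rounds as in Section 4.3 and reports $\hat\rho$.
3. For $m=1,\dots,M$, the server computes $(\rho',a')$, replaces $w_j$ by $w_j'$ whenever $m\in S_j$, and updates the state of client $m$ using $\rho'$.

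### 4.3 Local updates

The smallest of $d$, $K$ and $d^2/R$ selects one of three modes.

**Independent mode ($d$ smallest).** Each client runs two-point gradient descent alone. With stepsize $\eta$, its expected regret over $n$ predictably chosen rounds is at most
$$1/(2\eta)+C\eta d\,\mathbb En+1.\tag{4.3}$$
This is the usual gradient descent bound with the $\mathcal O(d)$ second moment of Shamir (2017). Take $\eta=1/\sqrt{dT}$.

**Block mode ($K$ smallest).** The state is $\mu\in\mathcal X$, initially $0$. The client probes at $p_t\sim N(\mu,(dT)^{-2}I)$ and reports $\hat\rho(x)=\sum_t\langle\hat n_t,\mu-x\rangle$. The class is $\mathcal C=\{\langle b,\mu-\cdot\rangle:\|b\|\le K\}$. Given the synthetic vector $b$, the state becomes $\Pi(\mu-b/(K\sqrt R))$.

**Newton mode ($d^2/R$ smallest).** Set
$$V=L^6(\sqrt T+d\sqrt K),\qquad\beta=L^6K/V,\qquad\gamma=L^2\sqrt K/V,\qquad\alpha=1/50.$$
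The state consists of a center $\mu$, a matrix $A$ and a quadratic $Q$. Initially $\mu=0$, $A=VI$ and $Q(x)=V(1+\|x\|^2)$. Write
$$\Omega=(\beta A)^{-1/2},\qquad v=v(x)=A^{1/2}(x-\mu)/\sqrt\beta,\qquad\theta(v)=\min\{1/d,\,1/(\sigma\|v\|)\}.$$

Index the rounds of a block by $1,\dots,K$ and put $y_1=0$. In round $t$ the client draws $\zeta_t\sim N(0,I)$, probes at $p_t=\mu+\beta\Omega(y_t+\zeta_t)$, and sets
$$\hat g_t=\Omega\hat n_t,\qquad y_{t+1}=y_t-\hat g_t.$$
It stops at the first $\tau$ with $\|y_{\tau+1}\|\ge\sqrt d$, or $\sum_{t\le\tau}\langle\hat g_t,\zeta_t\rangle\ge d$, or $\tau=K$. The remaining rounds go to a *fallback*: a private two-point learner with stepsize $1/V$, whose iterate persists across blocks. The report is
$$\hat\rho(x)=\sum_{t\le\tau}\langle\hat n_t,\mu-x\rangle\big(1+\tfrac12\theta(v)\langle\zeta_t,v\rangle\big).$$

For a universal constant $C_1$ fixed in Section 5.2, the class $\mathcal C$ consists of
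$$\rho_{b,H}(x)=\beta\Big(-\langle b,v\rangle-\alpha\|b\|^2-\tfrac12\theta(v)\,v^\top Hv+C_1\operatorname{tr}H\Big),\tag{4.4}$$
where
$$\|b\|\le2\sqrt d,\qquad H\succeq0,\qquad\operatorname{tr}H\le2d,\qquad\gamma\|A^{1/2}HA^{1/2}\|\le K\sqrt{\|A\|}.\tag{4.5}$$
Given the synthetic pair $(b,H)$, the state becomes
$$A^+=A+\gamma A^{1/2}HA^{1/2},\qquad\mu^+=\mu-\alpha\sqrt\beta\,(A^+)^{-1}A^{1/2}b,\qquad Q^+(x)=Q(x)+\|x-\mu\|^2_{A^+-A}.$$
If $Q^+(\mu^+)\ge25V$, the state is reset to its initial value and a new *epoch* begins.

## 5 Theoretical Analysis

The proof has three parts. The server step compares true and synthetic losses for every honest coalition. A block analysis bounds a client's regret by a member of $\mathcal C$. A deterministic argument then controls any sequence of members of $\mathcal C$.

### 5.1 From noisy reports to synthetic losses

Call a report *calibrated* if there are random functions $\rho,X$ and a random number $a_0$ with the following properties, conditionally on the history before the block.

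- We have $\hat\rho=\rho+X+a_0$, and $\rho\in\mathcal C$ except with negligible probability.
- For every $x\in\mathcal X$ and $|\eta|\le4/L$, we have $\mathbb Ee^{\eta X(x)}\le e^{\eta^2L^2K}$.
- The function $\rho$ and all members of $\mathcal C$ are polynomially bounded.

**Lemma 2** (Synthesis). *Under Assumption 2, suppose honest reports are calibrated. If all clients in $S_j$ are honest, then*
$$\mathbb E\sum_{r=1}^R\sum_{m\in S_j}\big(\rho_r^m-\rho_r'^{\,m}\big)(z_j^m)\le\frac{D_j}{\eta_j}+\eta_jL^4|S_j|T+1.$$

*Proof.* Whatever the reports are, (4.2) keeps the total weight at most $e$. Taking the logarithm of the final weight of $j$ gives
$$\sum_r\sum_{m\in S_j}\big(\hat\rho_r^m(z_j^m)-\rho_r'^{\,m}(z_j^m)-a_r'^{\,m}\big)\le\frac{D_j}{\eta_j}+\eta_jL^4|S_j|T.\tag{5.1}$$

We next bound $a'$ for an honest client $m$. Condition on the history and on the other clients' messages in this block. The weights before its step are then fixed, and by Assumption 2 the law of $X$ is unchanged. Sums below range over $i$ with $m\in S_i$.

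Put $\nu=L^2K$. Let $\bar X$ be the average of the $X(z_i^m)$ with weights proportional to $w_i\eta_ie^{-\eta_i^2L^2\nu}$, and let $Y_i=X(z_i^m)-\bar X$. By convexity of the exponential,
$$\mathbb Ee^{\eta Y_i}\le e^{4\eta^2\nu}\qquad\text{for }|\eta|\le2/L.$$
In particular, $Y_i$ is centered and has polynomial second moment.

For the candidate pair $(\rho,a_0+\bar X)$, the left side of (4.2) equals
$$\sum_iw_ie^{-\eta_i^2L^2\nu}\big(e^{\eta_iY_i}-\eta_iY_i\big),$$
because the subtracted terms sum to zero. We use $e^y-y\le\min\{e^{y^2},e^{|y|}\}$. A term with $|Y_i|\le L\sqrt\nu$ is at most $w_i$. Any other term is at most
$$w_i\exp\big(-\eta_i^2L^2\nu+(\eta_i+\nu^{-1/2})|Y_i|-L\big),$$
whose expectation is at most $2e^{8-L}w_i$. By Markov's inequality, the candidate is feasible except with negligible probability.

When it is feasible, $a'\le a_0+\bar X$. The corresponding summand of (5.1) is then at least $(\rho-\rho')(z_j^m)+Y_j$. Taking expectations proves the lemma. ∎

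A faulty report can redistribute weight among comparators that contain its sender. It cannot change the weight of an honest coalition, or increase the total beyond (4.2).

### 5.2 Drift within one communication block

Fix an honest client in Newton mode and condition on the start of a block. Lemma 5 below shows that $A\succeq VI$, that $\|A\|$ is polynomial, and that $\|\mu\|\le5$. Define
$$h_t(y)=f_t(\mu+\beta\Omega y)/\beta,\qquad\tilde h_t(y)=\mathbb Eh_t(y+\zeta),\quad\zeta\sim N(0,I).$$
These functions are convex and $\ell$-Lipschitz, where $\|\Omega\|\le\ell:=1/(L^3\sqrt K)$. Given the past, Lemma 1 and Gaussian integration by parts yield
$$\mathbb E\hat g_t=\nabla\tilde h_t(y_t),\qquad\mathbb E\hat g_t\zeta_t^\top=\nabla^2\tilde h_t(y_t).\tag{5.2}$$
The *true pair* of the block is
$$b=\sum_{t\le\tau}\nabla\tilde h_t(y_t),\qquad H=\sum_{t\le\tau}\nabla^2\tilde h_t(y_t).$$

**Lemma 3** (Curvature credit). *Let $\|y\|\le\sqrt d$, $x\in\mathcal X$, $v=v(x)$ and $H_t=\nabla^2\tilde h_t(y)$. Up to a negligible error,*
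$$\tilde h_t(y)-h_t(v)\le\langle\nabla\tilde h_t(y),y-v\rangle-\tfrac12\theta(v)\,v^\top H_tv+3\operatorname{tr}H_t.$$

*Proof.* Write $\theta=\theta(v)$, $g=\nabla h_t(y+\zeta)$ and $E=h_t(y)-h_t(y+\zeta)+\langle g,\zeta\rangle$. Convexity gives $E\ge0$ and
$$h_t(v)\ge h_t(y)+\langle g,v-y\rangle-E.$$
Multiply by $\omega=1+\mathrm{clip}(\theta\langle v,\zeta\rangle)\in[0,2]$, which has mean one, and take expectations. Since $\theta\|v\|\le1/\sigma$, clipping has negligible probability. Thus $\mathbb E\omega g=\nabla\tilde h_t(y)+\theta H_tv$ up to a negligible error. Also $\mathbb EE=h_t(y)-\tilde h_t(y)+\operatorname{tr}H_t$ and $h_t\le\tilde h_t$. Hence, up to a negligible error,
$$h_t(v)\ge\tilde h_t(y)+\langle\nabla\tilde h_t(y)+\theta H_tv,v-y\rangle-2\operatorname{tr}H_t.$$
Finish with $2v^\top H_ty\le v^\top H_tv+d\operatorname{tr}H_t$ and $\theta d\le1$. ∎

The next lemma says that the noise in local steps is costly only where the losses are curved. Its proof uses obliviousness and is given in Appendix B.

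**Lemma 4** (Drift is paid for by curvature). *The true pair satisfies (4.5) except with negligible probability. With $q=\mathbb P(\tau<K)$,*
$$\mathbb E\sum_{t\le\tau}\langle\nabla\tilde h_t(y_t),y_t\rangle+\alpha\big(\mathbb E\|b\|^2+dq\big)\le C_2(1+\mathbb E\operatorname{tr}H)$$
*for a universal constant $C_2$.*

Set $C_1=C_2+3$. Lemmas 3 and 4 give
$$\mathbb E\sum_{t\le\tau}\big(f_t(p_t)-f_t(x)\big)\le\mathbb E\rho_{b,H}(x)+C\beta-\alpha\beta dq.$$
By (4.3), the fallback costs $V/2+1$ once, plus $CdKq/V\le\alpha\beta dq$ per block. Since $\beta R\le V$, summing over blocks yields
$$\mathbb E\sum_{t=1}^T\big(\phi_t^m(x_t^m)-\phi_t^m(x)\big)\le\mathbb E\sum_r\rho_r^m(x)+CV,\tag{5.3}$$
where $\rho_r^m$ is given by the true pair.

The report is calibrated with this $\rho$. Indeed, by (5.2), $\hat\rho(x)-\rho_{b,H}(x)$ is a term independent of $x$ plus a stopped martingale with at most $K$ increments. Since $\|x-\mu\|\le6$ and $\theta(v)\|v\|\le1$, each increment has conditional subexponential norm at most $C\sigma$. This gives the required exponential moment bound. Polynomial boundedness follows from the bounds on the state.

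### 5.3 Regret on synthetic losses

**Lemma 5** (Restarted Newton learner). *For any sequence of pairs satisfying (4.5), every block starts with $\|\mu\|\le5$ and $VI\preceq A\preceq(\sqrt V+T)^2I$. Moreover, $\sum_r\rho_r'(x)\le CV$ for all $x\in\mathcal X$.*

*Proof.* At the start of a block, $V(1+\|\mu\|^2)\le Q(\mu)<25V$. By (4.5), $A$ increases within an epoch, and $\sqrt{\|A\|}$ grows by at most $K/2$ per block. This proves the first claim.

The function $\sqrt Q$ is the Euclidean norm of an affine map whose linear part has Gram matrix $A$. Therefore
$$\big|\sqrt{Q(x)}-\sqrt{Q(x')}\big|\le\|x-x'\|_A\le\sqrt{Q(x)}+\sqrt{Q(x')}.\tag{5.4}$$
Fix $x$ and an epoch. Let $Q_*$ and $W$ be the values of $Q(x)$ and $Q(\mu)$ after its last update, before any reset. Each update has $\|\mu^+-\mu\|_{A^+}^2\le\alpha^2\beta\|b\|^2\le V$. Since $Q^+(\mu)=Q(\mu)$, (5.4) gives $W\le36V$.

*The first two terms of (4.4).* In one update, $Q(x)-\|x-\mu\|_A^2$ increases by
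$$-2\alpha\beta\langle b,v\rangle-\|\mu^+-\mu\|_{A^+}^2\ge2\alpha\beta\big(-\langle b,v\rangle-\alpha\|b\|^2\big).$$
It starts at $V$ and, by (5.4), ends at most at $2\sqrt{WQ_*}-W$. These terms therefore total at most $(2\sqrt{WQ_*}-W-V)/(2\alpha)$.

*The third term.* Put $\theta_*=(2\gamma/\alpha)\sqrt{W/Q_*}$. Since $Q_*\ge V$ and $\gamma d\le L^{-4}$, we have $\theta_*\le1/d$. In every block of the epoch, (5.4) gives $\sqrt\beta\|v\|\le6\sqrt{Q_*}$, so
$$\theta_*\|v\|\le C\gamma\sqrt{V/\beta}=C/L\le1/\sigma.$$
Hence $\theta(v)\ge\theta_*$ throughout. Also $\gamma\beta v^\top Hv=Q^+(x)-Q(x)$, and the initial value $Q_0$ of $Q(x)$ is at most $\min\{Q_*,2V\}$. The third terms total at most
$$-\frac{\theta_*}{2\gamma}(Q_*-Q_0)\le\frac{\sqrt{2VW}-\sqrt{WQ_*}}\alpha.$$

*The fourth term.* Since $\gamma\operatorname{tr}H\le1$, each update increases $\log\det A$ by at least $\gamma\operatorname{tr}H/2$. The total increase is at most $dL$. The fourth terms thus total at most $2C_1\beta dL/\gamma=2C_1L^5d\sqrt K\le V$.

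The epoch contributes at most $(3\sqrt{VW}-W)/(2\alpha)$. This is negative if the epoch ends in a reset, and is at most $CV$ for the last epoch. ∎

### 5.4 Guarantees for all coalitions

**Theorem 1** (Personalized comparators). *Under Assumptions 1 and 2, FED-COZO satisfies, for every comparator $j$ whose clients are honest,*
$$\frac1{|S_j|T}\mathbb E\sum_t\sum_{m\in S_j}\big(\phi_t^m(x_t^m)-\phi_t^m(z_j^m)\big)\le CBG\Big(L^6\sqrt{\frac\Gamma T}+L^2\sqrt{\frac{D_j}{|S_j|T}}\Big).$$

*Proof.* The claim is trivial if $D_j>|S_j|T$. Otherwise the bound in Lemma 2 is $2L^2\sqrt{D_j|S_j|T}+1$.

In Newton mode, sum (5.3) over $m\in S_j$ with $x=z_j^m$. Then apply Lemmas 2 and 5 and use $V\le2L^6\sqrt{\Gamma T}$.

In block mode, take $\rho(x)=\sum_t\langle\nabla f_t(p_t),\mu-x\rangle\in\mathcal C$. The report is calibrated by Lemma 1. By convexity, the client's expected regret is at most $\mathbb E\sum_r\rho_r(x)+1$. Projected gradient descent gives $\sum_r\rho'_r(x)\le K\sqrt R\le\sqrt{\Gamma T}$, and Lemma 2 finishes this case.

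In independent mode, (4.3) gives $C\sqrt{dT}\le C\sqrt{\Gamma T}$ directly. ∎

**Theorem 2** (Every honest coalition). *There is a choice of comparators and prior, depending only on $\mathcal X,M,T$, such that under Assumptions 1 and 2 every nonempty set $S$ of honest clients has*
$$\overline{\mathrm{Reg}}(S)\le CL^6BG\sqrt{\frac{\Gamma+d/|S|}T}.$$

*Proof.* Take a $B/T$-net of $\mathcal X$ with at most $(3T)^d$ points. For every nonempty $S\subseteq[M]$ and net point $x$, include the comparator that assigns $x$ to all of $S$. Give it prior weight $M^{-1}\binom M{|S|}^{-1}(3T)^{-d}$. Then $D_j\le(d+|S|)L$. Apply Theorem 1, noting that rounding to the net costs at most $BG/T$. ∎

Define
$$\epsilon_P(s)=\min\Big\{\sqrt{d/T},\ \big(d/(sT)\big)^{2/(P+3)}\Big\}.$$

**Corollary 1** (Private preferences). *Under Assumptions 1 and 2, the same algorithm gives every honest set $S$ as in Definition 2*
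$$\overline{\mathrm{Par}}(S)\le C_PL^6BG\big(\sqrt{\Gamma/T}+\epsilon_P(|S|)\big),$$
*where $C_P$ depends only on $P$.*

*Proof.* Write $s=|S|$. Applying Theorem 2 to singletons, for each realization of the losses, gives the term $\sqrt{d/T}$.

For the other term, put $\epsilon=(d/(sT))^{2/(P+3)}$. We may assume $\epsilon\le1$. A compact convex subset of the unit ball of $\mathbb R^P$ is within Hausdorff distance $\epsilon$ of a polytope with $k\le C_P\epsilon^{-(P-1)/2}$ vertices (Bronshtein & Ivanov, 1975). Apply this to a translated and rescaled $\operatorname{conv}\bar{\mathbf F}(\mathcal X)$. By Jensen's inequality, each point of this hull is coordinatewise at least some $\bar{\mathbf F}(x)$. Hence there are $k$ decisions such that every preference has a $C_PBG\epsilon$-optimal decision among them.

Partition $S$ accordingly into coalitions of sizes $s_1,\dots,s_k$, and apply Theorem 2 to each. Finally,
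$$\frac1s\sum_i\sqrt{s_id/T}\le\sqrt{kd/(sT)}\le C_P\epsilon.\qquad∎$$

**Interpretation.** Taking $|S|=1$ shows that every honest client keeps its stand-alone guarantee up to logarithms. Taking $S=[M]$ gives the collaboration gain left open for the local-play regret of Fed-MOZOO. It also replaces the communication term $d^{1/4}/\sqrt R$ of Patel et al. (2023), for oblivious losses, by $\min\{1/\sqrt R,\sqrt{d/T},d/\sqrt{RT}\}$. Clients outside a coalition affect its bound only through $\log M$.

**Scope of the guarantee.** The bounds concern the decisions that clients actually play. We make no claim about their average model, about adaptive losses, or about faulty clients that read honest messages before sending their own. The server step is not computationally efficient.

## 6 Lower Bounds

In this section all clients are honest, those outside $[s]$ have zero losses, and the algorithm may know this. We normalize $B=1$ and rescale the losses to be $G$-Lipschitz at the end.

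### 6.1 A known coalition

**Theorem 3.** *For every algorithm, every $s\le M$ and all preferences, there are losses satisfying Assumption 1 with*
$$\overline{\mathrm{Reg}}([s])\ge cL^{-3/2}BG\min\Big\{1,\sqrt{(\Gamma+d/s)/T}\Big\}.$$

*Proof.* Make all $P$ objectives equal. We give three random instances. Each is valid except with negligible probability, so some valid realization attains its expected regret up to a negligible error.

We first record a Gaussian fact. Let $v,\xi_1,\xi_2,\dots$ be independent $N(0,I/d)$. Suppose a learner sees adaptively chosen orthogonal projections, of rank at most two, of $\xi_i-av$ for $i\le k$. The posterior of $v$ is Gaussian with covariance $\Sigma\preceq I/d$. Under projection $\mathsf P$, the increment of its mean $\hat v$ is conditionally Gaussian with covariance at most $a^2d\,\Sigma\mathsf P\Sigma$. This has trace at most $2a^2/d$. By (3.1),
$$\mathbb E\|\hat v\|^2\le2a^2k/d,\qquad\text{and}\qquad\|\hat v\|\le C_3La\sqrt{k/d}\ \text{ except with negligible probability}.\tag{6.1}$$
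Below, the $\xi_t^m$ are independent $N(0,I/d)$.

*Instance 1.* Give all clients in $[s]$ the loss $\varepsilon_tx_1$, with independent random signs $\varepsilon_t$. The expected regret is $\mathbb E|\sum_t\varepsilon_t|/T\ge c/\sqrt T$.

*Instance 2.* Let $\phi_t^m(x)=\langle\xi_t^m-av,x\rangle$, where $a=\frac18\min\{1,\sqrt{d/(sT)}\}$. Even if all observations are shared immediately, (6.1) shows that a decision has expected loss at least $-a\sqrt2/8$. The comparator $v/\|v\|$ has expected loss at most $-a/2$. The regret is at least $a/4$, and the losses are $C\sqrt L$-Lipschitz except with negligible probability.

*Instance 3.* If $d<L^3$, Instance 1 already gives $cL^{-3/2}\sqrt{\Gamma/T}$. Otherwise put
$$\kappa=C_3L\sqrt{K/d},\qquad a=\min\{1,1/(4\kappa)\},\qquad n=\min\Big\{R,\Big\lfloor\frac d{64La^2\kappa^2}\Big\rfloor\Big\}\ge1.$$
Draw independent $v_1,\dots,v_n\sim N(0,I/d)$. Let $\mu_r=\sum_{i<r}v_i/(3\sqrt n)$ and $x^\star=\mu_{n+1}$. In block $r\le n$, use
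$$\phi_t^m(x)=\langle\xi_t^m-av_r,x-\mu_r\rangle+a^2\kappa\,W_r(x),$$
$$W_r(x)=\max\big\{\langle u,x-\mu_r\rangle:\|u\|\le1,\ \langle u,x^\star-\mu_{r+1}\rangle\le\sqrt{L/d}\big\}.$$
Later losses vanish. The losses are convex. Except with negligible probability, they are $C$-Lipschitz and $x^\star\in\mathcal X$.

Consider a second run with $W_r(x)$ replaced by $\|x-\mu_r\|$. In that run, everything through block $r$ is independent of $x^\star-\mu_{r+1}$, which is Gaussian with covariance at most $I/(9d)$. So, except with negligible probability, the unit vector along $x-\mu_r$ is feasible in $W_r(x)$ for every queried or played $x\ne\mu_r$. The two runs then coincide.

In the second run, reveal $\mu_r$ and the earlier history at the start of block $r$. Each client faces the model of (6.1) with $k\le K$. Its expected loss in a round is at least
$$\mathbb E\big[(a^2\kappa-a\|\hat v\|)\,\|x_t^m-\mu_r\|\big],$$
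which is nonnegative up to a negligible error. The expected loss of $x^\star$ is at most
$$-\frac a{3\sqrt n}+a^2\kappa\Big(\sqrt{\frac Ld}+\frac1{3\sqrt n}\Big)\le-\frac a{8\sqrt n}.$$
The expected cumulative regret per client is therefore at least
$$caK\sqrt n\ge cL^{-3/2}\min\{K\sqrt R,\sqrt{dT},d\sqrt K\}.$$
The hardest of the three instances proves the theorem. ∎

### 6.2 Private preferences

**Theorem 4.** *Let $C_PL^2\le d\le T$. For every algorithm and $s\le M$, there is an instance satisfying Assumption 1 and Definition 2 with*
$$\overline{\mathrm{Par}}([s])\ge c_PL^{-3/2}BG\big(\sqrt{\Gamma/T}+\epsilon_P(s)\big).$$

*Proof.* Conditioning each $\xi_t^m$ on $\|\xi_t^m\|\le3$ keeps it centered and changes its law negligibly. After fixing the signs in Instance 1, or the $v_r$ in Instance 3, the clients have a common mean loss. These instances give the first term.

*Construction.* Write $\epsilon_0=\epsilon_P(s)\le1$, $\epsilon=c_P\epsilon_0/L$ and $k=\lceil\epsilon_0^2sT/d\rceil$. Then $k\le s$ and $k\le\lceil\epsilon_0^{-(P-1)/2}\rceil$. For small $c_P$, packing the positive part of the sphere gives preferences $\lambda_1,\dots,\lambda_k$ such that the points $z_i=-\lambda_i/(2\|\lambda_i\|)$ satisfy
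$$\langle\lambda_i,z_j-z_i\rangle=\|\lambda_i\|\,\|z_j-z_i\|^2\ge\epsilon\qquad(j\ne i).$$
Distribute these preferences as evenly as possible among the $s$ clients.

Let $n=\lfloor(d-P)/2\rfloor$ and write $x=(z,y,w)\in\mathbb R^P\times\mathbb R^n\times\mathbb R^n$, ignoring any leftover coordinate. Since $n\ge C\log k$, there are $y_1,\dots,y_k$ of norm $1/2$ with pairwise inner products at most $1/8$. Draw each $\theta_i$ independently and uniformly from $\{\pm1/(16\sqrt n)\}^n$. Define
$$\psi(y,w)=\frac\epsilon L\log\sum_i\exp\big(L\langle y_i,y\rangle+L\langle\theta_i,w\rangle\big),$$
$$\bar{\mathbf F}(x)=z+\Big(2\operatorname{dist}\big((z,y),\operatorname{conv}\{(z_i,y_i)\}\big)+\psi(y,w)\Big)\mathbf 1.$$
The losses are $\mathbf F_t^m(x)=\bar{\mathbf F}(x)+(\langle\xi_t^m,x\rangle+\chi_t^m)\mathbf 1$, with independent $\chi_t^m\sim N(0,1)$. They are convex and, after the conditioning above, $C$-Lipschitz.

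*Regret requires estimation.* Projecting $(z,y)$ onto the hull does not increase $\langle\lambda_i,\bar{\mathbf F}\rangle$. Moving from there to $(z_i,y_i)$ does not increase it either: each unit of convex weight moved to $i$ gains at least $\epsilon$ and changes $\psi$ by at most $\epsilon/2$. Thus
$$\langle\lambda_i,\bar{\mathbf F}(x)\rangle\ge\langle\lambda_i,z_i\rangle+\epsilon\big(\tfrac14+\langle\theta_i,w\rangle\big).$$
At the feasible point $(z_i,y_i,-8\theta_i)$, we have $\psi\le\epsilon(\frac14-\frac1{32}+\frac{\log k}L)$. The gap of $x$ for preference $\lambda_i$ is therefore at least
$$\epsilon\big(\tfrac1{64}+\langle\theta_i,w\rangle\big).\tag{6.2}$$

*Information bound.* Let $\delta_{ij}$ be the change in $\psi$ when $\theta_{ij}$ is flipped. Let $\omega_i$ be the softmax weights, so that $\partial\psi/\partial\theta_{ij}=\epsilon\omega_iw_j$. On $\mathcal X$ these weights change by at most a constant factor during the flip, because $n\ge L^2$. For a unit vector $u$ with $w$-coordinates $u_j$, it follows that
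$$|\delta_{ij}|\le\frac{C\epsilon\,\omega_i|w_j|}{\sqrt n},\qquad|\partial_u\delta_{ij}|\le\frac{C\epsilon\,\omega_i(|u_j|+L|w_j|)}{\sqrt n}.$$

For queries $x,x'$, put $h_{ij}=(\delta_{ij}(x)-\delta_{ij}(x'))(x-x')/\|x-x'\|^2$, with $h_{ij}=0$ if $x=x'$. The flip has the same effect on the observations as shifting $\xi$ by $h_{ij}$ and $\chi$ by $\delta_{ij}(x)-\langle h_{ij},x\rangle$. Its Kullback–Leibler divergence is at most $2d\|h_{ij}\|^2+\delta_{ij}(x)^2$. Integrating the derivative bound along the segment from $x'$ to $x$ shows that these divergences sum over $(i,j)$ to at most $C\epsilon^2L^2$.

Let $\mathrm{TV}_{ij}$ be the total variation distance between the laws of the full transcript before and after the flip, averaged over $\theta$. By the chain rule and Pinsker's inequality, the mean of the $\mathrm{TV}_{ij}$ is at most $C\epsilon L\sqrt{sT/(kn)}\le Cc_P$. The posterior mean of the sign of $\theta_{ij}$ has second moment at most $\mathrm{TV}_{ij}$. Hence every decision satisfies
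$$|\mathbb E\langle\theta_i,w\rangle|\le\tfrac1{16}\Big(\tfrac1n\sum_j\mathrm{TV}_{ij}\Big)^{1/2}.$$
For small $c_P$, the expectation of (6.2), averaged over clients and rounds, is at least $\epsilon/128$. Fixing a suitable $\theta$ completes the proof. ∎

## 7 Conclusion

Under Assumptions 1 and 2, one federation can give every honest coalition the regret it could guarantee alone, up to logarithmic factors. Clients with common objectives and private preferences can therefore share the cost of learning a Pareto front. Two questions remain open: whether a polynomial-time server can keep the dependence on $M$ polylogarithmic, and whether the rate survives faulty clients that see current honest messages.

## Appendix A: Proof of Lemma 1

**Extension.** The function $\phi$ is a supremum of affine functions with slopes of norm at most $G$. It therefore suffices to prove convexity when $\phi(x)=\langle a,x\rangle$ with $\|a\|\le G$.

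Outside the ball, the Hessian of $\langle a,x\rangle/\|x\|$ has norm at most $2G/\|x\|^2$. The Hessian of the penalty is at least $3GI/\|x\|^2$. Across the sphere, the gradient jumps by $(3G-\langle a,x\rangle)x$, a positive multiple of the outward normal. So $f$ is convex along every line. Its Lipschitz constant is at most $G+6G=1$.

**Estimator.** Let $g=\nabla f(p)$, which exists almost surely. By convexity,
$$|D-\langle g,u\rangle|\le\frac{f(p+\delta u)+f(p-\delta u)-2f(p)}{2\delta}.$$
If $p$ has covariance $\Sigma$, the corresponding Gaussian smoothing of $f$ has Hessian norm at most $\|\Sigma^{-1/2}\|$. The right side thus has expectation at most $\delta d\|\Sigma^{-1/2}\|$, which is negligible. We may therefore draw $\varsigma$ using $\langle g,u\rangle$ in place of $D$.

We also add $\mathbf 1\{|\langle g,u\rangle|>\sigma\}\,g$ to the output. This term is nonzero with probability at most $2e^{-L}$. Gaussian integration by parts gives $\mathbb E\sigma\varsigma u=g\,\mathbb P(|\langle g,u\rangle|\le\sigma)$, so the modified output is unbiased.

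Decompose $u=u_\parallel+u_\perp$ along $g$, or along a fixed direction if $g=0$. Set $Z=u_\parallel+\varsigma u_\perp$. Since $(u_\parallel,\varsigma)$ is independent of $u_\perp$, the vector $Z$ is standard Gaussian. Finally, $\|\hat n-\sigma Z\|\le2\sigma\|u_\parallel\|+1$. ∎

## Appendix B: Proof of Lemma 4

In this appendix $p=L$, and "typically" means except with negligible probability. For a random vector, $\operatorname{Var}$ denotes the trace of its covariance.

### B.1 The constraints and the case $q>1/4$

Lemma 1 gives
$$\|\hat g_t\|_{L^p}\le C\ell L\sqrt d,\qquad\|\langle\hat g_t,\zeta_t\rangle\|_{L^p}\le C\ell L^{3/2}d.$$
By (5.2) and (3.1),
$$\|y_{\tau+1}+b\|_{L^p}\le CL^{-3/2}\sqrt d,\qquad\Big\|\sum_{t\le\tau}\langle\hat g_t,\zeta_t\rangle-\operatorname{tr}H\Big\|_{L^p}\le Cd/L.$$
Together with the stopping rule, these show that typically $\|b\|\le2\sqrt d$ and $\operatorname{tr}H\le2d$. They also show that typically $\operatorname{tr}H\ge d/2$ when the second stopping test fires. Hence
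$$U:=\mathbb E\big[\mathbf 1_{\tau<K}\|y_{\tau+1}\|^2\big]\ge dq-2\,\mathbb E\operatorname{tr}H-1.\tag{B.1}$$
The last constraint in (4.5) always holds, because $A^{1/2}\nabla^2\tilde h_t(y_t)A^{1/2}=\mathbb E_{\zeta_t}[\nabla f_t(p_t)\zeta_t^\top]A^{1/2}/\sqrt\beta$ and $\gamma\le\sqrt\beta$.

Let $J=\mathbb E\sum_{t\le\tau}\langle\hat g_t,y_t\rangle$, which equals the first term in the lemma. We have
$$2\langle\hat g_t,y_t\rangle=\|y_t\|^2-\|y_{t+1}\|^2+\|\hat g_t\|^2.\tag{B.2}$$
Summing gives $J\le-U/2+Cd/L^5$. If $q>1/4$, then $\mathbb E\|b\|^2\le16dq+1$, and (B.1) proves the lemma.

From now on, assume $q\le1/4$. Continue the recursion for $y_t$ through round $K$, ignoring the stopping rule. Put $\bar y_t=\mathbb Ey_t$ and $\Lambda=1+\mathbb E\operatorname{tr}H$.

### B.2 Comparison with a Gaussian recursion

Using the independent Gaussian vectors $Z_t$ from Lemma 1, define
$$z_1=0,\qquad z_{t+1}=z_t-\nabla\tilde h_t(z_t)-\sigma\Omega Z_t.$$
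The functions $\tilde h_t$ are deterministic by obliviousness, and $0\preceq\nabla^2\tilde h_t\preceq\ell I$. So each map $y\mapsto y-\nabla\tilde h_t(y)$ is nonexpansive. It follows that $z_t$ is a Lipschitz function of $(Z_1,\dots,Z_K)$, with constant $\sigma\ell\sqrt K\le2L^{-5/2}$.

The errors $e_t=\hat g_t-\nabla\tilde h_t(y_t)-\sigma\Omega Z_t$ are martingale differences with $\|e_t\|_{L^p}\le C\ell L$. Nonexpansiveness and (3.1) give $\|y_t-z_t\|_{L^p}\le CL^{-3/2}$. Put $z_t'=z_t-\mathbb Ez_t+\bar y_t$. Typically, for all $t$,
$$\|y_t-z_t\|\le1/L,\qquad\|y_t-z_t'\|\le1/L,\qquad\|y_t-\bar y_t\|\le\sqrt d/2.\tag{B.3}$$
The last bound uses the Gaussian Poincaré and concentration inequalities for $z_t$.

We need two further facts. Write $F^\circ(y)=\mathbb EF(y+\zeta/\sqrt2)$.

**(i)** *If $0\le F\le F_0$, then $\log(F^\circ+e^{-L}F_0)$ is $2\sqrt L$-Lipschitz.* For a unit vector $u$, we have $\partial_uF^\circ(y)=\sqrt2\,\mathbb E[F(y+\zeta/\sqrt2)\langle\zeta,u\rangle]$. Split this expectation at $|\langle\zeta,u\rangle|=\sqrt{2L}$.

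**(ii)** *Let $Y,Y'$ be $1$-Lipschitz functions of a standard Gaussian vector. If $\varphi$ is smooth and convex with bounded Hessian, then*
$$\mathbb E\langle\nabla\varphi(Y),Y'-\mathbb EY'\rangle\le\mathbb E\Delta\varphi(Y).$$
The Gaussian covariance identity (Houdré & Pérez-Abreu, 1995) states that $\operatorname{Cov}(F(\xi),F'(\xi))=\int_0^1\mathbb E\langle\nabla F(\xi),\nabla F'(\xi_a)\rangle\,da$, where $\xi_a$ is an $a$-correlated copy of $\xi$. Summed over coordinates, the integrand is $\operatorname{tr}(\nabla^2\varphi(Y)O)$ for a matrix $O$ with $\|O\|\le1$. This is at most $\Delta\varphi(Y)$.

Let $\kappa_t=\Delta\tilde h_t=(\Delta h_t^\circ)^\circ$, and note that $0\le\Delta h_t^\circ\le d$. By (i), $\log(\kappa_t(z_t)+de^{-L})$ is a $4L^{-2}$-Lipschitz function of a Gaussian vector. Denote its mean by $\log k_t$. By Gaussian concentration, (i) and (B.3), the values of $\kappa_t+de^{-L}$ at $y_t$, $z_t$ and $z_t'$ typically all lie in $[k_t/2,2k_t]$.

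On the event $\tau=K$, which has probability at least $3/4$, we have $\operatorname{tr}H=\sum_{t\le K}\kappa_t(y_t)$. Hence $\sum_tk_t\le C\Lambda$, and
$$\sum_{t\le K}\mathbb E\big[\kappa_t(z_t)+\kappa_t(z_t')\big]\le C\Lambda.\tag{B.4}$$

### B.3 Covariance and variance bounds

Fix $t$ and define $\Phi(y)=\langle\nabla h_t^\circ(y)-\nabla h_t^\circ(\bar y_t),y-\bar y_t\rangle$. This is nonnegative by convexity. Gaussian integration by parts gives
$$\mathbb E\Phi^\circ(y_t)=\mathbb E\langle\nabla\tilde h_t(y_t),y_t-\bar y_t\rangle+\tfrac12\mathbb E\kappa_t(y_t).$$
Since $\Phi(y)\le2\|y-\bar y_t\|$, truncating $\Phi$ at $F_0=e^{L/2}$ changes this expectation negligibly. Fact (i) and (B.3) then give $\mathbb E\Phi^\circ(y_t)\le2\,\mathbb E\Phi^\circ(z_t')$ up to a negligible error.

Apply (ii) with $\varphi=h_t^\circ$ and $Y=Y'=z_t'+\zeta/\sqrt2$, whose mean is $\bar y_t$. It gives $\mathbb E\Phi^\circ(z_t')\le\mathbb E\kappa_t(z_t')$. By (B.4),
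$$\sum_{t\le K}\mathbb E\langle\nabla\tilde h_t(y_t),y_t-\bar y_t\rangle\le C\Lambda.\tag{B.5}$$

Next let $\Xi=-\sigma\Omega\sum_{t\le K}Z_t$ and $b^z=\sum_{t\le K}\nabla\tilde h_t(z_t)$, so that $z_{K+1}=\Xi-b^z$. Nonexpansive maps do not increase variance, so $\operatorname{Var}z_{K+1}\le\operatorname{Var}\Xi$. Expanding this inequality and using (ii),
$$\operatorname{Var}b^z\le2\,\mathbb E\langle b^z,\Xi\rangle\le2\sum_t\mathbb E\kappa_t(z_t)\le C\Lambda.$$
The vector $b^y=\sum_{t\le K}\nabla\tilde h_t(y_t)$ equals $\Xi-y_{K+1}-\sum_te_t$. So it has mean $-\bar y_{K+1}$ and is within $C$ of $b^z$ in $L^2$. Since $b=b^y$ when $\tau=K$,
$$\mathbb E\|b\|^2\le\|\bar y_{K+1}\|^2+4dq+C\Lambda.\tag{B.6}$$

### B.4 Completing the case $q\le1/4$

The means satisfy $\bar y_{t+1}=\bar y_t-\mathbb E\hat g_t$, with $\|\mathbb E\hat g_t\|\le\ell$. Apply the identity (B.2) to this recursion and add (B.5):
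$$\mathbb E\sum_{t\le K}\langle\hat g_t,y_t\rangle\le-\tfrac12\|\bar y_{K+1}\|^2+C\Lambda.$$
For the rounds after $\tau$, (B.2) and (B.3) give
$$\mathbb E\sum_{\tau<t\le K}\langle\hat g_t,y_t\rangle\ge\tfrac12U-\tfrac12\mathbb E\big[\mathbf 1_{\tau<K}\|y_{K+1}\|^2\big]\ge\tfrac12U-q\|\bar y_{K+1}\|^2-\tfrac14dq-1.$$
Subtracting, and using (B.1) and $q\le1/4$, we obtain
$$J\le-\tfrac14\|\bar y_{K+1}\|^2-\tfrac14dq+C\Lambda.$$
Together with (B.6) and $\alpha=1/50$, this proves Lemma 4. ∎
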